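# The Effective Width of a Deep Mamba Is Its Number of Selective Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mamba lets its input decide when to forget, and variants such as Mamba-2 and $\mathrm{B_2S_6}$ make this decision separately in several blocks. The usual arguments for these designs concern one layer, and leave open whether depth, nonlinearities, or a larger state can replace them. We determine the cost of such a replacement. The task is to keep $m$ one-bit registers up to date over a sequence of length $L$. For a causal model with $D$ layers and $H$ selective blocks in total, $O(\log L)$ bits of state suffice if $m\le H$, while $\Theta(L^{1/D})$ bits are necessary and sufficient if $m>H$. The lower bound allows arbitrary position-wise maps and input-dependent sampling intervals in every layer, and it uses no complexity conjecture. In particular, one selective scalar outperforms every fixed-depth non-selective model with subpolynomial memory. On an explicit input distribution, accuracy falls to nearly chance once $m\gg DH$. We also find the exact threshold for gated linear attention and DeltaNet, and show that a rank-two selection map removes Mamba's bottleneck.

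## 1 Introduction

State space models (SSMs) such as S4 and S4D [4, 5] update their state with transitions that ignore the input. Mamba [2] makes the transitions selective, on the grounds that a fixed filter cannot choose what to retain. Later models divide the state into heads or blocks that forget independently [1, 3], or control forgetting along each key direction [6, 7, 8].

Yu and Erichson [1] proposed to compare such designs by their *effective width*. They proved that a single S6 unit with a frozen sampling interval is not a universal approximator, however many channels it has. They also proved that either blocks or a channel-specific bias restores universality. As they point out, practical models are deep and their sampling intervals vary. Moreover, universality at a fixed length says little about long sequences: S4D already has it without any selection. The underlying question is therefore still open:

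> *What can selection, and each further selective block, do on long sequences that depth and state size cannot?*

We answer it for a basic use of memory, which is to hold the current values of variables that are repeatedly overwritten. Our findings have three parts.

- **Selection.** A non-selective model of depth $D$ needs $\Theta(L^{1/D})$ bits to maintain a single bit.
- **Blocks.** Each selective block supports exactly one more register at logarithmic cost, wherever it sits in the stack. One register beyond that brings back the full polynomial cost (Theorems 1 and 2).
- **Random inputs.** With many more registers than blocks, a model with too little memory is close to guessing on a fixed distribution of bursts and pauses (Theorem 3).

Define the *register capacity* of an architecture, with its depth and head structure fixed, as the largest number of registers it can maintain using $L^{o(1)}$ bits. We obtain the following exact values.

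| Recurrent unit, stacked $D$ times | Register capacity |
|---|---|
| S4D, linear attention, any stable non-selective unit | $0$ |
| S6, as formulated in [1] | $D$ |
| $\mathrm{B_2S_6}$ with $h$ blocks, or Mamba-2 with $h$ heads | $Dh$ |
| Gated linear attention or (Gated) DeltaNet with $h$ heads of key dimension $d_k$ | $Dhd_k$ |

**Contributions.**

1. We prove matching upper and lower bounds that relate length, depth, memory, and the number of blocks (Theorems 1 and 2).
2. We prove an average-case lower bound with the same exponent $1/D$ (Theorem 3).
3. We extend the capacity results to unbounded timescale ratios and to noncommuting transitions (Theorem 4). We then show that two selection scalars give one layer any desired capacity (Theorem 5).

Appendix A discusses related work, and Appendices B–D contain the proofs.

## 2 Deep recurrent units and the register task

**The task.** An input $u_1,\dots,u_L$ consists of blanks and writes $(r,v)$, with a register $r\in\{1,\dots,m\}$ and a value $v\in\{0,1\}$. After the input, the model is given a register that has been written and must return its last value. The case $m=1$ is the flip-flop task of [9].

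**The models.** Layer $\ell\in\{1,\dots,D\}$ has a real state of dimension at most $n$, with complex numbers counted twice. It starts at zero and evolves by

$$
x_k^\ell=A_k^\ell x_{k-1}^\ell+b_k^\ell,\qquad (A_k^\ell,b_k^\ell)=f^\ell(k,u_k,x_k^1,\dots,x_k^{\ell-1}). \tag{1}
$$

Unmarked norms are Euclidean or spectral. We assume stability, $\|A_k^\ell\|\le1$, and choose units so that $\|b_k^\ell\|\le1$. The answer is a function of the query and $x_L^1,\dots,x_L^D$.

The readout and the maps $f^\ell$ are arbitrary Borel functions and may depend on $L$. They absorb all MLPs, normalizations, residual connections, output gates, and positional encodings.

Each layer has a fixed partition of its coordinates, under which its transitions take the form

$$
A=\operatorname{diag}\big(A^{[0]},A^{[1]},\dots,A^{[h_\ell]}\big).
$$

The *non-selective part* $A^{[0]}$, which may be absent, depends only on $k$. The other $h_\ell$ parts are the *selective blocks*, and $H=\sum_\ell h_\ell$. For an integer $\rho\ge1$, the model has *spread* $\rho$ if every transition of every selective block satisfies

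$$
\sigma_{\min}(A^{[j]})\ge\|A^{[j]}\|^\rho. \tag{2}
$$

Products inherit (2), since $\sigma_{\min}(AB)\ge\sigma_{\min}(A)\sigma_{\min}(B)$ and $\|AB\|\le\|A\|\|B\|$.

**Examples.** S4D has no selective blocks. A Mamba-2 head is one block of spread $1$, even if its decay is multiplied by an input-dependent rotation.

In the S6 unit of [1], channel $i$ has transition $\exp(\Delta_k^{(i)}\mathbf A)$. Here $\mathbf A=\operatorname{diag}(a_c)$ with $\operatorname{Re}a_c<0$, and

$$
\Delta_k^{(i)}=\operatorname{softplus}(s_k+\beta^{(i)}) \tag{3}
$$

for one input-dependent scalar $s_k$. For $\beta\ge0$ we have $\operatorname{softplus}(s+\beta)\le e^\beta\operatorname{softplus}(s)$. Hence the entire unit is one block, of spread

$$
\rho=\left\lceil e^{\max_i\beta^{(i)}-\min_i\beta^{(i)}}\,\frac{\max_c|\operatorname{Re}a_c|}{\min_c|\operatorname{Re}a_c|}\right\rceil .
$$

A $\mathrm{B_2S_6}$ unit has $h$ such blocks, and its input bias affects only $b_k^\ell$. A short causal convolution or a sliding attention window is a shift register followed by a position-wise map. It counts as one more non-selective layer and leaves $H$ unchanged.

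**Precision.** One real number can encode the whole input, so a lower bound must limit resolution. Fix an integer $p\ge\log_2(8nL)$ and put $\varepsilon=2^{-p}$. A *perturbed run* adds a vector with entries in $[-\varepsilon,\varepsilon]$ to each update (1). A model *solves the task at precision $p$* if it is correct on all perturbed runs. We call $np$ its memory per layer.

In any perturbed run, states have norm at most $2L$. Two states therefore differ by at most $4L\le1/\varepsilon$.

Precision here is absolute, so the dynamic range of a floating-point format counts toward $p$. The definition covers two common noiseless settings.

**Lemma 1.** *Consider a model that is correct in exact arithmetic.*

1. *Suppose the $f^\ell$ and a real-valued readout are $\Lambda$-Lipschitz in the states, with $\Lambda\ge1$, and the readout is within $1/3$ of the answer. After thresholding, the model solves the task at precision $O(D\log(2\Lambda nL))$.*
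2. *Suppose instead that all states of exact runs lie on the grid $2^{-p'}\mathbb Z^n$, for an integer $p'\ge0$. Then a model with the same dimensions, blocks, and spread solves the task at precision $p'+\lceil\log_2(8nL)\rceil$.*

## 3 A deep model holds one register per selective block

An unrestricted recurrent network solves the task with $m$ bits. The following bound therefore reflects how the state is updated, and not how much the task requires it to store.

**Theorem 1.** *A model with fewer selective blocks than registers needs polynomial memory. More precisely, if a model of spread $\rho$ solves the task with $m>H$ registers at length $L$ and precision $p$, then*

$$
L<\prod_{\ell=1}^D 2(h_\ell+1)(h_\ell+2)\,\rho np .
$$

*In particular, a non-selective model that maintains one register has $np>L^{1/D}/4$.*

The idea is as follows. A block that is not reset during a burst of writes acts almost invertibly. If its state always revealed the latest value, one could work backward and recover the whole burst, which takes too many bits. So a block must be reset to follow a busy register, and a reset destroys whatever else it holds.

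An adversary can therefore leave one register untouched to occupy each block, and then overwhelm the layer using another register. This produces two inputs that the layer cannot distinguish. The two inputs then play the role of a single write against the next layer.

**Theorem 2.** *Both the threshold and the exponent in Theorem 1 are sharp.*

1. *If $m\le H$, the task is solved using one state coordinate in each of $m$ blocks, at precision $O(\log(2mL))$. Gates of the form (3) suffice.*
2. *If $n\ge m$, $p\ge2\log_2(16nL)$, and*
$$
L\le\big(\lfloor n/m\rfloor\lfloor p/4\rfloor\big)^D,
$$
*the task is solved by a non-selective model whose transitions are constant multiples of the identity.*

The second construction uses position-dependent maps $f^\ell$, which the lower bound also permits. Combining the theorems gives our main conclusion.

**Corollary 1.** *Fix $m$, $D$, $\rho$, and the block counts. As $L\to\infty$, the least memory $np$ that solves the task is*

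$$
O(\log L)\quad\text{if }m\le H,\qquad\qquad \Theta(L^{1/D})\quad\text{if }m>H.
$$

This separates the two ingredients of $\mathrm{B_2S_6}$, each of which suffices for universality at a fixed length [1, Theorem 4]. Every block adds a register, while the bias adds none. An S6 stack with subpolynomial memory needs $h$ selective layers to match one layer with $h$ blocks. A non-selective stack with polylogarithmic memory needs $\Omega(\log L/\log\log L)$ layers to match one selective scalar.

## 4 Models with too few blocks fail on random inputs

The inputs behind Theorem 1 depend on the model. We now give a single distribution that is hard for all models.

Fix integers $g\ge1$ and $K\ge2$. We define a *level-$\ell$ episode* on a set $S$ of at least $\ell(g-1)+1$ registers. It is a random word together with a distinguished register, its *witness*.

A level-$0$ episode writes a uniform bit to the smallest register in $S$, which is its witness. A level-$\ell$ episode sets $S_1=S$ and has $g$ phases. Phase $i$ consists of $K+1$ slots, each as long as a level-$(\ell-1)$ episode, and proceeds as follows.

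1. Draw $J_i$ uniformly from $\{1,\dots,K\}$.
2. Fill the first $J_i$ slots with independent level-$(\ell-1)$ episodes on $S_i$, and the other slots with blanks.
3. Let $r_i$ be the witness of the last of these episodes, and put $S_{i+1}=S_i\setminus\{r_i\}$.

The witness of the whole episode is chosen uniformly from $r_1,\dots,r_g$.

**Theorem 3.** *Too few blocks force accuracy close to chance. More precisely, let $m=D(g-1)+1$ and $L=(g(K+1))^D$. Draw a level-$D$ episode and query its witness. Run any $D$-layer model of spread $\rho$ with independent uniform perturbations in $[-\varepsilon,\varepsilon]$. Its probability of answering correctly is at most*

$$
\frac12+\frac{H}{2g}+2D\sqrt{\frac{\lambda\rho np}{K}},\qquad \lambda=2+2\ln(nK).
$$

For fixed $D,g,\rho$ and $np=o(L^{1/D}/\log L)$, the accuracy is at most $1/2+DH/(2m)+o(1)$. For non-selective models we may take $g=m=1$, and the advantage over guessing tends to zero.

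The noise is not the cause of the failure. If a Lipschitz model outputs answer probabilities, estimate (6) in Appendix D shows that the noise changes them negligibly for some $p=O(D\log(2\Lambda nL))$.

## 5 More timescales and wider values do not add registers

Two possibilities are not covered by Theorem 1. First, an S6 block could use timescales whose ratio grows with $L$, which would make $\rho$ large. Call a block *ordered* if it multiplies each real or complex channel $c$ by a number of modulus $\phi_c(s)$. Here $s$ is one input-dependent scalar, and each $\phi_c:\mathbb R\to[0,1]$ is nonincreasing. Every block of the form (3) is ordered, whatever its weights.

Second, forgetting could act along input-dependent directions. A layer has *key dimension $q$* if its state is a matrix $X$ with $q$ rows and its update is $X\mapsto AX+B$, with $A$ an arbitrary input-dependent $q\times q$ contraction. Stacking the heads puts gated linear attention and (Gated) DeltaNet with normalized keys in this form, with $q=hd_k$.

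**Theorem 4.** *Neither timescales nor value dimensions increase register capacity. More precisely, let a model solve the task at precision $p$, with no assumption on its spread.*

1. *If all $H$ selective blocks are ordered and $m>H$, then*
$$
L<(4np)^{2^H(D+4)}.
$$
2. *Suppose every layer is either non-selective or has a key dimension, and these dimensions sum to $Q\ge1$. If $m>Q$, then*
$$
L<(7Qnp)^{Q+D}.
$$

*Conversely, $H$ and $Q$ registers, respectively, can be maintained with logarithmic memory.*

## 6 Two selection scalars remove the bottleneck

An S6 unit has capacity one because a single scalar moves all of its gates in the same direction. Two shared scalars are enough to address every channel separately.

**Theorem 5.** *A rank-two selection map gives one layer any desired capacity. More precisely, replace (3) by*

$$
\Delta_k^{(i)}=\operatorname{softplus}(w_i^\top z_k+\beta),\qquad w_i,z_k\in\mathbb R^2,
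$$

*where $z_k$ depends only on $u_k$. For every $m\ge2$, one layer with $m$ state coordinates solves the task at precision $O(\log(mL))$, using weights of size $O(m^2\log(mL))$.*

Gu and Dao [2] allow a higher-rank projection for $\Delta$, and implementations commonly use one. Theorems 4 and 5 show that this choice changes the required memory from polynomial to logarithmic. Our lower bounds still apply to that variant, with each channel counted as a block.

## 7 Conclusion

For memory that must be overwritten, the effective width of a deep selective model is its total number of blocks. Beyond that number, depth and state size compensate at exactly the rate $L=\Theta((np)^D)$.

The results have limits. They concern the expressiveness of causal models, so they do not explain the training behavior of bidirectional models on the Long-Range Arena. The quantity $L^{1/D}$ is small for very deep models, and Theorem 2 shows that this cannot be improved in our model class. We do not claim that the exponents in Theorem 4, or the factor $D$ in the bound $DH/(2m)$, are optimal.

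## Appendix A Related works

**Benefits of selection.** Gu and Dao [2] motivate selection by synthetic tasks and observe that (3) recovers a sigmoid gate. Sarrof et al. [10] show that selective SSMs solve the flip-flop task. Theorem 2(1) simply runs this known mechanism in parallel. The approximation power of selection is studied in [1, 12, 13]. To our knowledge, no earlier work gives a tight length-dependent separation from deep non-selective models, or a hierarchy in the number of blocks at arbitrary depth.

**Lower bounds for deep SSMs.** Merrill et al. [14] rule out non-solvable state tracking if $\mathsf{TC}^0\ne\mathsf{NC}^1$. Algebraic restrictions in terms of depth appear in [15, 16]. These obstructions come from group structure, which the register task lacks.

The closest quantitative result is due to Zubić et al. [17]. They prove that a $D$-layer SSM needs $n^2p=\Omega(N/D^3)$ to compose $D+3$ functions on $N$ points. Like them, we use the fact that an interval acts affinely on a layer once the lower layers are fixed. Their communication model treats all affine recurrences alike, and in it the register task has a one-round protocol with $O(m)$-bit messages.

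**Recall and overwriting.** The bounds for copying and recall in [18, 19] count the information that must be stored. For our task such counting gives only $\Omega(m)$ bits. Koren et al. [20] relate Mamba's associative recall to its state size and depth. Repeated revisions under specific fast-weight update rules are analyzed in [21]. Petty et al. [11] identify mutable assignment as a distinct level of state tracking. They also show that rounding can itself add computational power. Our precision model excludes computations that rely on a particular rounding rule.

**Sources of the techniques.** The primality of the flip-flop in Krohn–Rhodes theory [22] is a qualitative, finite-state ancestor of the case $H=0$. The entropy balance in Appendix C is in the spirit of Landauer's principle [23]. Hiding the relevant subproblem at a random index, one layer at a time, follows the idea of round elimination [24]. Theorem 2(2) adapts the tree used in parallel scans [25].

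## Appendix B Proofs of the worst-case lower bounds

### B.1 Forks and pairs

An *$\ell$-configuration* is a time together with states of the first $\ell$ layers that some perturbed run reaches at that time. A *segment* is a word together with a perturbed run of those layers from a given configuration. It is *over $S$* if it writes only to registers in $S$.

An *$\ell$-fork* consists of two segments, its branches, with the same initial $\ell$-configuration and the same final $\ell$-configuration. Both branches must write to some register $r$, the *witness*, and their last values for $r$ must differ.

Let $\mathsf F(\ell,w,T)$ be the following statement:

> For every set $S$ of $w$ registers and every $\ell$-configuration at a time $k\le L-T$, there is an $\ell$-fork over $S$ of length at most $T$ that starts there.

The two possible writes to a register prove $\mathsf F(0,1,1)$. If $\mathsf F(D,w,T)$ holds with $w\le m$ and $T\le L$, the model fails. Indeed, take a fork from time zero, pad both branches with blanks, and query its witness.

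To pass from $\ell$ to $\ell+1$, fix an initial $(\ell+1)$-configuration and call layer $\ell+1$ the *top layer*. We run it without perturbations. By (1), a segment of the lower $\ell$ layers then acts on the top state by a map $x\mapsto Px+c$. We call $P$ the transition of the segment.

A *pair* is an $\ell$-fork that starts at the fixed initial configuration. Its *gap* $\delta$ is the difference between its two final top states, so $\|\delta\|\le1/\varepsilon$. We use two operations on pairs.

- **Extension.** Append to both branches a common segment that does not write to the witness. The result is a pair with gap $P\delta$.
- **Merging.** If $\|\delta\|_\infty\le\varepsilon$, perturb the last top-layer update of one branch to cancel the gap. The result is an $(\ell+1)$-fork.

A *ladder* is a sequence of $\ell$-forks, each starting where the previous one ends. A *path* chooses one branch of each fork.

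**Lemma 2.** *Let $a\ge1$ be an integer. Consider a ladder of $M\ge(a+1)np$ forks, preceded by a segment from the initial configuration. For some $t\le M$, there is a pair made of this segment and two paths through forks $1,\dots,t$ that differ in fork $t$. Its gap satisfies*

$$
\|R\delta\|\le\varepsilon^a,
$$

*where $R$ is the transition of some path through forks $t+1,\dots,M$.*

*Proof.* Cover $[-2L,2L]^n$ by cubes of side $\varepsilon^a/\sqrt n$. Each axis needs at most $4L\sqrt n\,\varepsilon^{-a}+1<\varepsilon^{-a-1}$ intervals, so fewer than $2^M$ cubes suffice. Two of the $2^M$ paths therefore end at top states within distance $\varepsilon^a$.

Let $t$ be the last fork in which they differ, and cut both paths after it. They form a pair whose witness is that of fork $t$. Take $R$ to be the transition of their common suffix. ∎

### B.2 Proof of Theorem 1

**Lemma 3.** *Suppose the top layer has $h$ selective blocks of spread $\rho$. Then $\mathsf F(\ell,w,T)$ implies*

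$$
\mathsf F\big(\ell+1,\ w+h,\ 2(h+1)(h+2)\rho np\,T\big).
$$

*Proof.* Put $M=4\rho np$ and $N=(h+1)(h+2)/2$. Fix a set $S$ of $w+h$ registers and an initial time $k$ with $k^*=k+NMT\le L$. Let $\Phi(k')$ be the product of the non-selective transitions at times $k'+1,\dots,k^*$. Define the *support* of a pair as

$$
\{j\ge1:\|\delta^{[j]}\|>\varepsilon\}.
$$

We maintain a list of pairs over $S$, initially empty. They all end at one current $\ell$-configuration, at a time $k'$, and satisfy two conditions:

1. Each gap has $\|\Phi(k')\delta^{[0]}\|\le\varepsilon$.
2. The supports are pairwise disjoint.

Extension preserves both conditions, because $\Phi(k')\delta^{[0]}$ is unchanged and supports cannot grow. If some support is empty, extend that pair by blanks to time $k^*$ and merge. This gives the required fork.

Otherwise the list has at most $h$ pairs. We then play a round. Choose $w$ registers in $S$ that are not witnesses of listed pairs, and build a ladder of $M$ forks over them from the current configuration. Let $U$ be the union of the supports.

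**Case I: some path has $\|P^{[j]}\|\le\varepsilon^2$ for some $j\in U$.** Extend every pair along this path. Since gaps have norm at most $1/\varepsilon$, block $j$ leaves the support that contained it.

**Case II: every path has $\|P^{[j]}\|>\varepsilon^2$ for every $j\in U$.** Apply Lemma 2 with $a=2\rho+1$. As the preceding segment, use a branch of any listed pair, or the empty segment in the first round.

The matrix $R$ is the transition of a suffix of a full path, and all transitions are contractions. Hence $\|R^{[j]}\|>\varepsilon^2$ for $j\in U$, and (2) gives $\sigma_{\min}(R^{[j]})>\varepsilon^{2\rho}$. The new gap therefore satisfies

$$
\|\delta^{[j]}\|\le\varepsilon^{-2\rho}\|R\delta\|\le\varepsilon\qquad(j\in U).
$$

Thus its support avoids $U$. It satisfies condition 1 because $\|R^{[0]}\delta^{[0]}\|\le\varepsilon$. Extend the old pairs along any path through the first $t$ forks, and add the new pair to the list.

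It remains to count the rounds. The initial support of the $i$th pair avoids $i-1$ disjoint nonempty sets, so it has at most $h-i+1$ elements. This pair accounts for one round of Case II and at most $h-i+1$ rounds of Case I. Whenever a new round is needed, there are at most $h$ pairs, and so at most

$$
\sum_{i=1}^h(h-i+2)=N-1
$$

rounds have been played. Hence the process stops within $N$ rounds, and every ladder ends by time $k^*$. ∎

Starting from $\mathsf F(0,1,1)$, apply Lemma 3 to each layer. This gives $\mathsf F(D,H+1,T)$, where $T$ is the product in Theorem 1. Since $m\ge H+1$ and the model is correct, $L<T$. ∎

### B.3 Proof of Theorem 4

**Lemma 4.** *Suppose the top layer is a single ordered block, and put $M=4np$. Then $\mathsf F(\ell,w,T)$ implies $\mathsf F(\ell+1,w+1,M^4T^2)$.*

*Proof.* Put $\theta=1/(2MT)$. Call a channel *fast* at a step if $\phi_c(s)<1-\theta$. By monotonicity, the possible sets of fast channels form a chain under inclusion.

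For a ladder of $M$ forks of length at most $T$, let $C$ be the largest fast set at any step of any branch. Along any path or suffix, a channel outside $C$ is multiplied by a number of modulus at least $(1-\theta)^{MT}\ge1/2$. Lemma 2 with $a=3$ therefore gives a pair with $|\delta_c|\le2\varepsilon^3\le\varepsilon$ for all $c\notin C$. Label this pair by $C$.

Create one such pair in the first round. In each later round, let $C^*$ be the current label and build a ladder over the $w$ registers other than the current witness.

- If its set $C$ is strictly contained in $C^*$, replace the current pair by a new one labeled $C$.
- Otherwise $C\supseteq C^*$. Extend the current pair along a path containing a step whose fast set is $C$. This multiplies $|\delta_c|$ by at most $1-\theta$ for every $c\in C^*$.

After $2p/\theta=4pMT$ extensions of the same pair, every $c\in C^*$ has $|\delta_c|\le e^{-2p}/\varepsilon\le\varepsilon$, and we merge. At most $n+1$ labels occur. The total length, including all ladders considered, is at most

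$$
(n+1)(4pMT+1)MT\le3M^3T^2\le M^4T^2. \qquad ∎
$$

**Proof of Part 1.** Regard each non-selective part and each block as a layer of its own, which is consistent with (1). Write the fork length as $M^{z-4}$, so that initially $z=4$. A non-selective part increases $z$ by one, by Lemma 3 with $h=0$ and $\rho=1$. A block doubles $z$, by Lemma 4. At the end $z\le2^H(D+4)$, and $H+1$ registers have been used. ∎

For matrix states, the norm of a gap is the Frobenius norm. We write $\sigma_1\ge\dots\ge\sigma_q$ for the singular values of a $q\times q$ transition, and set $\sigma_{q+1}=0$.

**Lemma 5.** *If the top layer has key dimension $q$, then $\mathsf F(\ell,w,T)$ implies $\mathsf F(\ell+1,w+q,(7qnp)^qT)$.*

*Proof.* Put $M=6qnp$ and $T'=(M+1)^qT\le(7qnp)^qT$. Fix a set $S$ of $w+q$ registers and an initial configuration with at least $T'$ steps remaining. Suppose that no $(\ell+1)$-fork over $S$ of length at most $T'$ starts there. For $-1\le i\le q-1$, define

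$$
T_i=\big((M+1)^{i+1}-1\big)T,\qquad \eta_i=\varepsilon^{3(q-i)}.
$$

*Claim.* Take any $\ell$-configuration reached from the initial one by a segment over $S$ of length at most $T'-T_i$. Take any $S'\subseteq S$ with $w+i$ registers. Then some segment over $S'$ from that configuration has length at most $T_i$ and a transition $E$ with $\sigma_{q-i}(E)\le\eta_i$.

For $i=-1$, use the empty segment. For $i\ge0$, write $s=q-i$ and $\eta=\eta_i$. Take a fork over $w$ registers of $S'$, with witness $r$. Append to both branches the segment given by the claim for $i-1$ and $S'\setminus\{r\}$. The result is again a fork, and its branches end in a common segment whose transition $E$ has

$$
\sigma_{s+1}(E)\le\eta\varepsilon^3.
$$

Build a ladder from $M$ such forks. Its length is at most $M(T+T_{i-1})\le T_i$. If some path has $\sigma_s(P)\le\eta$, the claim holds.

Suppose no path does. Apply Lemma 2 with $a=3q+2$. The resulting gap is $E\delta_0$, where $E$ belongs to fork $t$ and $\|\delta_0\|\le1/\varepsilon$. Moreover,

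$$
\|RE\delta_0\|\le\eta\varepsilon^2,\qquad \sigma_s(RE)>\eta .
$$

The second inequality holds because $RE$ is the transition of a suffix of a full path.

Let $\Pi$ project onto the first $s$ right singular vectors of $E$. Then $\|E(I-\Pi)\|\le\eta\varepsilon^3$, so $\sigma_s(RE\Pi)\ge\eta/2$. Since $\Pi$ has rank $s$,

$$
\frac\eta2\|\Pi\delta_0\|\le\|RE\Pi\delta_0\|\le2\eta\varepsilon^2 .
$$

It follows that $\|E\delta_0\|\le4\varepsilon^2+\varepsilon^2\le\varepsilon$. Merging contradicts our assumption, which proves the claim.

Finally, take one fork over $w$ registers of $S$ from the initial configuration, with witness $r$. Extend it using the claim for $i=q-1$ and $S\setminus\{r\}$. The appended transition has norm at most $\varepsilon^3$, so we can merge. The length is at most $T+T_{q-1}=T'$, a contradiction. ∎

**Proof of Part 2.** Apply Lemma 5 to the matrix layers and Lemma 3 to the non-selective ones. This gives forks on $Q+1$ registers of length at most $(7Qnp)^Q(4np)^D$. The converse statements are proved in Appendix D. ∎

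## Appendix C Proof of the random-input result

For a random bit $v$, let $G(v\mid Y)$ be the best probability of guessing it from $Y$. The *skeleton* of an episode consists of all its random choices except the written bits. In particular, it determines the witness. Put

$$
\gamma=2\sqrt{\lambda\rho np/K},\qquad \alpha_\ell=\sum_{i=1}^{\ell}\Big(\frac{h_i}{2g}+\gamma\Big).
$$

Start a level-$\ell$ episode from any $\ell$-configuration with enough time remaining, and let $v$ be the final value of its witness. We prove by induction that

$$
G(v\mid\text{skeleton, final states of layers }1,\dots,\ell)\le\tfrac12+\alpha_\ell. \tag{4}
$$

The case $\ell=0$ is immediate, and the case $\ell=D$ implies Theorem 3. In the inductive step, $x$ denotes the state of layer $\ell$, and $n_j$ is the dimension of its block $j$.

**Step 1: reveal the lower layers.** Let $Z$ contain $J_1,\dots,J_g$, the skeletons of all level-$(\ell-1)$ episodes, and the states of layers $1,\dots,\ell-1$ at every slot boundary.

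Given the skeleton, the bits and perturbations in different slots are independent. The lower states at the end of a slot are determined by their initial values and that slot's randomness. Conditioning on all boundary states therefore keeps the slots independent. The conditional law of a slot depends only on its time, register set, skeleton, and two boundary states. The perturbations of layer $\ell$ remain independent and uniform.

Let $v_i$ be the final value of $r_i$. Given $J_i$ and the past, the last occupied slot of phase $i$ is a fresh level-$(\ell-1)$ episode. The inductive hypothesis thus gives

$$
G(v_i\mid Z)\le\tfrac12+\alpha_{\ell-1}.
$$

The witness is $r_i$ for an independent uniform $i$. So it suffices to show that revealing $x_{\rm end}$ improves this guessing probability by at most $h_\ell/(2g)+\gamma$, on average over $i$.

**Step 2: charge each block to one phase.** Given $Z$, slot $t$ of a phase acts by

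$$
x_t=P_tx_{t-1}+c_t+\xi_t .
$$

Here $\xi_t$ is the perturbation at its last step, and $c_t$ includes the earlier ones. Define

$$
\tau_t^j=\min\{3p,\,-\log_2\|P_t^{[j]}\|\},\qquad
U_t=\Big\{j\ge1:\sum_{s\le t}\mathbb E[\tau_s^j\mid Z]\le3p\lambda\Big\}.
$$

Call block $j$ *active in phase $i$* if $j\notin U_{J_i}$ in that phase. Call a phase *charged* if it is the last active phase of some block. These notions are determined by $Z$, and at most $h_\ell$ phases are charged. For a charged phase we bound the improvement by $1/2$. This contributes at most $h_\ell/(2g)$ to the average.

An active block is likely to be erased. The variables $X_t=\tau_t^j/(3p)$, for $t\le J_i$, are conditionally independent and lie in $[0,1]$. They satisfy $\mathbb Ee^{-X_t}\le e^{-\mathbb EX_t/2}$, and their means sum to more than $\lambda$. Hence

$$
\Pr\Big[\sum_tX_t<1\,\Big|\,Z\Big]\le e^{1-\lambda/2}=\frac1{nK}.
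$$

Outside this event, the block's transition over the phase has norm at most $\varepsilon^3$.

**Step 3: discard the erased blocks.** Fix a phase $i$. Let $\Phi_t$ be the deterministic non-selective transition from the end of its slot $t$ to the end of the episode. Let $\xi_{\rm end}$ be the last perturbation of layer $\ell$ in the episode. Set

$$
y_t=\Phi_tx_t^{[0]}+\xi_{\rm end}^{[0]},\qquad Y_t=\big(y_t,\,x_t^{[U_t]}\big).
$$

The final slot is always blank, so $\xi_{\rm end}$ is independent of all occupied slots.

Fix a value of $Z$ for which phase $i$ is not charged, and write $J=J_i$. Every block outside $U_J$ is active in a later phase. Write

$$
x_{\rm end}=Rx_J+c+\xi_{\rm end},
$$

and obtain $\widetilde x$ by deleting the terms $R^{[j]}x_J^{[j]}$ for the selective blocks $j\notin U_J$.

By Step 2, with probability at least $1-1/K$ the deleted vector has $\ell_1$ norm at most $2L\sqrt n\,\varepsilon^3$. Translating $\xi_{\rm end}$ by a vector $z$ changes its law by at most $\|z\|_1/(2\varepsilon)$ in total variation. Since $L\sqrt n\,\varepsilon^2\le1/K$, the laws of $(v_i,x_{\rm end})$ and $(v_i,\widetilde x)$ are within $2/K$.

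The vector $\widetilde x$ is a function of $Y_J$, $R$, $c$, and the selective coordinates of $\xi_{\rm end}$. The last three are jointly independent of $(v_i,Y_J)$. By Pinsker's inequality, revealing $x_{\rm end}$ therefore improves the guessing probability by at most

$$
\frac2K+\sqrt{\frac{\ln2}{2}\,I(v_i;Y_J)}, \tag{5}
$$

where information is measured in bits at the fixed value of $Z$.

**Step 4: bound the information in the remaining blocks.** We now bound the expectation of $I(v_i;Y_{J_i})$ over all values of $Z$, charged or not.

Let $I_t$ be the information between $Y_t$ and the witness value of slot $t$, at a fixed $Z$ with $J_i\ge t$. By Step 1, both $I_t$ and $U_t$ depend only on the part of $Z$ that describes the process through slot $t$. The law of that part is the same for every $J_i\ge t$. Consequently,

$$
\mathbb E\,I_{J_i}=\frac1K\,\mathbb E\Big[\sum_{t=1}^KI_t\,\Big|\,J_i=K\Big].
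$$

Fix $Z$ with $J_i=K$. For a random vector $Y$, let $e(Y)$ be its differential entropy minus $\dim(Y)\log_2(2\varepsilon)$. We use three standard facts.

- Adding an independent random vector cannot decrease $e$.
- Adjoining coordinates that carry their own independent uniform perturbations cannot decrease $e$.
- Deleting a coordinate of $Y_t$ decreases $e$ by at most $2p$, since that coordinate lies in $[-2L-\varepsilon,2L+\varepsilon]$.

In particular, $0\le e(Y_t)\le2np$ for $t\ge1$.

For $t\ge2$, let $W_t$ consist of $P_t$, $c_t$, and the witness value of slot $t$. The variables $W_t$, $Y_{t-1}$, and $\xi_t$ are independent. Fix $W_t$ and put $V=\{j\in U_t:\tau_t^j<3p\}$. By (2),

$$
\log_2|\det P_t^{[j]}|\ge-\rho n_j\tau_t^j\qquad(j\in V).
$$

Also $y_t=y_{t-1}+\Phi_t(c_t^{[0]}+\xi_t^{[0]})$. At this fixed value of $W_t$, the three facts give

$$
\begin{aligned}
e(Y_t)&\ge e\big(y_t,x_t^{[V]}\big)
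\ge e\big(y_{t-1},x_{t-1}^{[V]}\big)-\rho\sum_{j\in V}n_j\tau_t^j\\
&\ge e(Y_{t-1})-2p\sum_{j\in U_{t-1}\setminus U_t}n_j-\rho\sum_{j\in U_t}n_j\tau_t^j .
\end{aligned}
$$

The last step uses $\tau_t^j=3p$ for $j\in U_t\setminus V$. Averaging over $W_t$ and using $I_t\le I(W_t;Y_t)$, we obtain

$$
I_t\le e(Y_t)-e(Y_{t-1})+2p\sum_{j\in U_{t-1}\setminus U_t}n_j+\rho\sum_{j\in U_t}n_j\,\mathbb E[\tau_t^j\mid Z].
$$

Now sum over $t$. The entropies telescope. Each block leaves $U_t$ at most once, and its expected $\tau$ values total at most $3p\lambda$ while it remains. Since $I_1\le1$,

$$
\sum_{t=1}^KI_t\le1+4np+3\lambda\rho np\le5\lambda\rho np .
$$

By Jensen's inequality, the expectation of (5) is at most

$$
\frac2K+\sqrt{\frac{5\ln2}{2}\cdot\frac{\lambda\rho np}{K}}\le\gamma,
$$

where we used $\lambda,p\ge3$ and $K\ge2$. Adding the contribution of the charged phases proves (4). ∎

## Appendix D Proofs of the constructions and the precision lemma

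### D.1 Proof of Theorem 2

**Part 1.** Give each register one coordinate in its own block. Take $\mathbf A=-1$ and $\Delta_k=\operatorname{softplus}(s_k)$. The zero-order-hold update is then

$$
x_k=(1-\pi_k)x_{k-1}+\pi_kv_k,\qquad \pi_k=(1+e^{-s_k})^{-1},
$$

where $v_k$ is the bit in the current token, or zero for a blank. Put $\kappa=\ln(8mL)$. Set $s_k=\kappa$ when this register is addressed and $s_k\le-\kappa$ otherwise.

The exact state stays in $[0,1]$. Immediately after a write it is within $e^{-\kappa}$ of the written value, and each step that does not address the register moves it by at most $e^{-\kappa}$. Including perturbations, the final error is at most $Le^{-\kappa}+L\varepsilon\le1/4$, so thresholding gives the answer.

To check the normalization, let $\pi=(1+e^\kappa)^{-1}\le1/m$. Each write vector has squared norm at most $(1-\pi)^2+(m-1)\pi^2\le1$.

**Part 2.** Treat the registers separately, giving each $\nu=\lfloor n/m\rfloor$ coordinates per layer. Put $a=\lfloor p/4\rfloor$ and $B=\nu a$.

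A level-$\ell$ window is an interval of $B^\ell$ positions ending at a time congruent to $L$ modulo $B^\ell$. Positions before time $1$ count as blanks. The *summary* of a window is $0$ if the register is not written in it, and otherwise one plus its last value. A level-$0$ summary is read from the token.

Layer $\ell$ has transition $\mu_\ell I$, where $\mu_\ell^{\nu B^{\ell-1}}=1/4$. Whenever a level-$(\ell-1)$ window ends with summary $d$, the layer adds $d/(2n)$ to one of the $\nu$ coordinates, in cyclic order. The write vector has norm at most $1$.

At the end of a level-$\ell$ window, each coordinate is within $L\varepsilon$ of

$$
\frac{\zeta}{2n}\sum_{i\ge0}d_i4^{-i}.
$$

Here $\zeta\in[1/4,1]$ is known from the time, and $d_0,d_1,\ldots\in\{0,1,2\}$ are the digits the coordinate has received, latest first. Two digit sequences that first differ at an index $i<a$ give values separated by at least

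$$
\frac1{8n}\cdot\frac{4^{-i}}3\ge\frac{2^{-p/2}}{6n}>2L\varepsilon .
$$

The state therefore determines the latest $a$ digits of every coordinate. These are the summaries of the window's $B$ subwindows, and they determine its own summary. The next layer decodes that summary at the same time step. Since $L\le B^D$, the last layer determines the answer. ∎

### D.2 The converse in Theorem 4

The blocks in Theorem 2(1) are ordered, which gives $H$ registers. For matrix layers, assign each of the $Q$ rows to a register and use one column. On a write $(r,v)$, the layer holding row $r$ uses $A=I-e_re_r^\top$ and $B=ve_r$. All other updates use $A=I$ and $B=0$. The error is at most $L\varepsilon$.

This update is both a diagonal gate and a delta rule with a one-hot key. Sigmoid gates may replace the values $0$ and $1$, as in Section D.1. ∎

### D.3 Proof of Theorem 5

Let $\omega_r=(\cos(2\pi r/m),\sin(2\pi r/m))$. Put $z_k=\omega_r$ on a write to $r$, and $z_k=0$ on a blank. With $\kappa=\ln(8mL)$, choose

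$$
w_i=m^2\kappa\,\omega_i,\qquad \beta=\kappa-m^2\kappa .
$$

The argument of the softplus equals $\kappa$ in the addressed channel. In every other channel it is at most $-7\kappa$, because $1-\cos(2\pi/m)\ge8/m^2$. On a blank it is at most $-3\kappa$. The proof of Theorem 2(1) now applies. ∎

### D.4 Proof of Lemma 1

**Part 1.** We measure the distance between tuples of states by the sum of their Euclidean distances. For an exact run $x$ and a perturbed run $\widetilde x$ on the same input, let

$$
E_\ell=\sum_{i\le\ell}\max_k\|\widetilde x_k^i-x_k^i\| .
$$

Transitions are contractions, so one step increases the error in layer $\ell$ by at most $\Lambda(2L+1)E_{\ell-1}+\sqrt n\,\varepsilon$. Hence $E_\ell\le4\Lambda L^2E_{\ell-1}+L\sqrt n\,\varepsilon$. By induction, the readout changes by at most

$$
\Lambda E_D\le\Lambda\sqrt n\,\varepsilon\,(5\Lambda L^2)^D. \tag{6}
$$

This is less than $1/6$ for some $p=O(D\log(2\Lambda nL))$.

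**Part 2.** Round the state arguments of every $f^\ell$, and of the readout, to the grid $2^{-p'}\mathbb Z^n$. Suppose the lower layers round to their exact states. Then layer $\ell$ uses its exact transitions and writes, so its error is at most $L\sqrt n\,\varepsilon<2^{-p'-1}$. It too rounds to its exact state. Induction on $\ell$ shows that the answer is unchanged. ∎
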